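# Exact Equilibria of the Two Phase Investment Game Are PosSLP-Hard and Realize Every Algebraic Budget Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-phase investment game of Dhamal, Ben-Ameur, Chahed and Altman, two camps simultaneously divide their budgets over the nodes of a network and two phases of Friedkin–Johnsen dynamics. Best responses take polynomial time, and a linear program was proposed for finding a Nash equilibrium. We show that this program solves a different game and can name the wrong winner. We then prove lower bounds that any exact replacement must face. Deciding whether the value of the game is nonnegative is at least as hard as linear feasibility with coefficients given by arithmetic circuits, and hence is PosSLP-hard. So is deciding whether a camp's expected first-phase spending in equilibrium is 1% or 99% of its budget. Deciding whether a pure equilibrium exists is NP-hard. Every real algebraic number in (0,1) is the unique expected equilibrium split of some network with rational parameters. All results hold on directed networks of depth one, with nonnegative weights and unit budgets.

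## 1. Introduction

A camp that campaigns twice can use the first campaign to make a population more receptive to the second. Dhamal et al. [1] model this by letting the weight that a node gives to a camp depend on the node's current bias. With two opposing camps, the result is a zero-sum game whose central decision is how to split the budget between the phases. We ask how precisely an efficient algorithm can make this decision.

### 1.1 Motivation

Against a fixed opponent, one node per phase suffices [1, Proposition 2]. Section 4 of [1] therefore builds a matrix game whose rows and columns are pairs of nodes. Each entry is the saddle value over the two budget splits, and the matrix game is solved by linear programming.

The split used in an entry depends on both the row and the column. A camp can thus follow the resulting plan only if it learns its opponent's randomly chosen nodes before splitting its own budget. The game defined in [1, Section 2.4] does not reveal them.

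One might expect a better linear program to close this gap, since the game is zero-sum and has easy best responses. Our results show that no rational linear program gives the exact split, and that any exact polynomial time algorithm would put PosSLP in P.

### 1.2 Related Work

*Multi-phase investment.* The model of [1] extends that of Friedkin and Johnsen [2]. When a camp's influence does not depend on biases, the camps' optimal strategies decouple [3]. We use the model of [1] unchanged, under all the assumptions made there for polynomial time computability.

*Zero-sum games with polynomial payoffs.* Parrilo [4] solves univariate polynomial games by semidefinite programming, and Dimou [5] relates zero-sum games to conic programs. General quadratic games are hard simply because a best response is a nonconvex quadratic program. Even their first-order stationary points are PPAD-hard to find [6]. Gimbert, Paul and Srivathsan [7] prove square-root-sum hardness for zero-sum games with imperfect recall. These results do not give lower bounds for the investment game.

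*Exact numerical computation.* PosSLP asks whether an integer, given by a circuit over $1,+,-,\times$, is positive. It captures polynomial time with unit-cost exact arithmetic and lies in the counting hierarchy [8]. Assuming a constructive form of the radical conjecture, PosSLP ∈ BPP implies NP ⊆ BPP [9].

Etessami and Yannakakis [10] show that getting close to an exact equilibrium of a three-player game is PosSLP-hard, and that extremely accurate approximate equilibria can be far from all exact ones. Bubelis [11] realizes arbitrary algebraic numbers in three-player games. We obtain these phenomena with two camps in a zero-sum game.

The closest techniques are those of Tarasov and Vyalyi [12] and of Bodirsky, Loho and Skomra [13]. They combine primal and dual semidefinite programs to compare or fix numbers built by repeated squaring. The two mirrored terms in our payoff (6) adapt that idea.

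### 1.3 Our Contributions

- We show that a large class of quadratic games can be realized exactly on simple directed networks. (Section 3)
- We give a network on which the linear program of [1] has the wrong sign, and show that existence of a pure equilibrium is NP-hard. (Section 4)
- We encode in the mixed equilibria any bounded linear system whose coefficients come from a regular system of quadratic equations. (Section 5)
- We deduce the hardness of the winner and of the budget split, and give unconditional examples of complicated splits. (Section 6)

## 2. The Model

### 2.1 The Two-Phase Objective Function

We follow the notation of [1].

| Symbol | Meaning |
|---|---|
| $z_i^0,\ w_{ii}^0$ | initial bias of node $i$, and the weight $i$ puts on its bias |
| $w_{ij}$ | weight that $i$ puts on the opinion of $j$ |
| $\theta_i=2\xi_i$ | total weight that $i$ puts on the camps |
| $x_i^{(p)},\ y_i^{(p)}$ | investments of the good and bad camps on $i$ in phase $p$ |
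| $k_g,\ k_b$ | budgets of the two camps |

With $z^{(0)}=z^0$, the opinions after phase $p\in\{1,2\}$ solve

$$z_i^{(p)}=w_{ii}^0z_i^{(p-1)}+\sum_jw_{ij}z_j^{(p)}+\xi_i\big(1+w_{ii}^0z_i^{(p-1)}\big)x_i^{(p)}-\xi_i\big(1-w_{ii}^0z_i^{(p-1)}\big)y_i^{(p)}.$$

Put $\Delta=(I-W)^{-1}$ and

$$r_i=\sum_j\Delta_{ji},\quad b_{ji}=r_jw_{jj}^0\Delta_{ji},\quad s_i=\sum_jb_{ji},\quad c_i=w_{ii}^0z_i^0,\quad \hat c_j=\sum_ic_ib_{ji}.$$

As derived in [1, Section 2.3], the final sum $U=\sum_iz_i^{(2)}$ is

$$
\begin{aligned}
U={}&\sum_ic_is_i+\sum_j\xi_j\big[(r_j+\hat c_j)x_j^{(2)}-(r_j-\hat c_j)y_j^{(2)}\big]\\
&+\sum_i\xi_i\big[(1+c_i)x_i^{(1)}-(1-c_i)y_i^{(1)}\big]\Big[s_i+\sum_j\xi_jb_{ji}\big(x_j^{(2)}+y_j^{(2)}\big)\Big].
\end{aligned}\tag{1}
$$

### 2.2 The Investment Game

The camps simultaneously choose nonnegative investments for both phases, within their budgets. The good camp maximizes $U$ and the bad camp minimizes it. A mixed strategy is a probability distribution over such choices.

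The strategy sets are compact and $U$ is continuous, so a mixed equilibrium exists [14]. The equilibria are exactly the pairs of optimal strategies, and we denote their common payoff by $\mathrm{val}$. The **split** of a strategy of the good camp is $\mathbb E\sum_ix_i^{(1)}$.

Call a network **tame** if its parameters are rational, $k_g=k_b=1$, $W^2=0$, and for all $i,j$,

$$w_{ii}^0=\tfrac12,\qquad w_{ij}\ge0,\qquad \theta_i\ge0,\qquad |z_i^0|\le1,\qquad w_{ii}^0+\sum_jw_{ij}+\theta_i\le1.$$

Tame networks satisfy the assumptions of [1, Section 4], and their opinions always stay in $[-1,1]$.

## 3. Realizing Quadratic Games on Networks

We first remove the network from the problem. In an **option game**, each camp owns a nonempty finite set of options and spreads exactly one unit over them. Each option belongs to a phase, and $O_p$ is the set of options of phase $p$.

Let $t_i$ be the investment on option $i$. Let $\sigma_i=1$ if the good camp owns $i$, and $\sigma_i=-1$ otherwise. The good camp's payoff is a rational polynomial

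$$H=H_0+\sum_i\sigma_iL_it_i+\sum_{i\in O_1,\,j\in O_2}\sigma_iQ_{ij}t_it_j,\tag{2}$$

where $Q_{ij}\ge0$ whenever $i$ and $j$ have the same owner. Thus every product involves both phases, and a product of one camp's own investments favors that camp. The other coefficients are arbitrary.

**Proposition 1.** *From an option game one can compute in polynomial time a rational $\eta\in(0,1]$ and a tame network with at most 15 nodes per option. Each option corresponds to its owner investing on one node in the option's phase, and:*

*(a) $U=\eta H$ when both camps spend their whole budgets on their options.*

*(b) Whatever its opponent does, a camp strictly gains by moving money that is unspent, or spent outside its options, to any one of its options.*

*(c) The two games have the same optimal strategies, and $\mathrm{val}$ is $\eta$ times the value of $H$.*

*Proof.* Absorb $H_0$ into the linear terms of the good camp. If $X$ and $Y$ are the camps' first-phase totals, then $X(1-Y)-Y(1-X)=X-Y$. Hence $H$ is unchanged if we add a constant to all $Q_{ij}$ with different owners and subtract it from all $L_i$ with $i\in O_1$. We may therefore assume $H_0=0$ and $Q\ge0$.

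Put $\omega=1/100$ and $\bar\xi=8\omega/9$. Create a node for each option. For $i\in O_1$ and $j\in O_2$, set

$$z_i^0=\sigma_i,\qquad \xi_i=\frac4{21}\Big(\omega+\eta L_i-\frac{2\eta}{\bar\xi}\sum_{j\in O_2}Q_{ij}\Big),\qquad w_{ji}=\frac{4\eta Q_{ij}}{3\xi_i\bar\xi},$$

$$\xi_j=\bar\xi,\qquad z_j^0=\sigma_j\Big(\frac12+\frac{4\eta L_j}{\bar\xi}\Big)-\sum_{i\in O_1}\sigma_iw_{ji}.$$

Give each $i\in O_1$ six followers $f$, with $w_{fi}=1/2$ and $z_f^0=\theta_f=0$. There are no other edges, and every node puts weight $1/2$ on its bias. For small $\eta$ the network is tame, and $\Delta=I+W$.

*(a)* For $i\in O_1$ and $j\in O_2$ we have

$$s_i=\frac72+\sum_{j\in O_2}w_{ji},\qquad r_j=1,\qquad b_{ji}=\frac{w_{ji}}2,\qquad \hat c_j=\sigma_j\Big(\frac18+\frac{\eta L_j}{\bar\xi}\Big).$$

Substituting in (1), the linear coefficient of every option $i$ is $\sigma_i(\omega+\eta L_i)$. The coefficient of $t_it_j$ is $\eta\sigma_iQ_{ij}$. The terms in $\omega$ cancel because the budgets are equal.

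For small $\eta$, the constant in (1) has absolute value at most 2 per option. An isolated node with $\theta=0$ and bias $z^0$ adds $z^0/4$ to $U$. So eight such nodes per option, with a suitable common bias, cancel the constant.

*(b)* At $\eta=0$ and zero investments, a camp's marginal gains in units of $\omega$ are as follows.

| Node | Phase 1 | Phase 2 |
|---|---|---|
| its own, in $O_1$ | **1** | 20/21 |
| its own, in $O_2$ | 5/9 | **1** |
| the opponent's, in $O_1$ | 1/3 | 4/7 |
| the opponent's, in $O_2$ | 1/3 | 7/9 |
| any other | 0 | 0 |

At $\eta=0$, each quadratic coefficient of (1) has absolute value below $\omega^2/2$. Total investment is at most 2. So throughout the strategy space, each marginal gain is within $\omega^2=\omega/100$ of its tabulated value.

Choose $\eta$ so small that each nonconstant coefficient of (1) moves by at most $\omega/400$. By the displayed formulas, $\eta=2^{-\mathrm{poly}}$ suffices, where the polynomial is in the input length. Marginal gains then move by at most $3\omega/400$. Those of a camp's options exceed $0.98\omega$, and all its others are below $0.98\omega$. This proves (b).

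*(c)* By (a) and (b), optimal strategies of the option game keep their guarantees, scaled by $\eta$, against all network strategies. This gives the value and one inclusion.

Now suppose an optimal network strategy failed, with positive probability, to spend everything on its options. By (b), it could be improved to beat the value against an optimal opponent, which is impossible. It is therefore a strategy of the option game, and by (a) it is optimal there. ∎

## 4. Node Pairs and Pure Strategies

**Proposition 2.** *There is a tame network with $\mathrm{val}<0$ on which the matrix game of [1, Section 4] has positive value.*

*Proof.* Give the good camp option 1 in the first phase and option 2 in the second. Give the bad camp options 3 and 4, both in the second phase. Apply Proposition 1 to

$$H=t_1t_3+(1-t_1)t_4-\tfrac34.$$

The choices $t_1=1/2$ and $t_3=1/2$ form an equilibrium, so $\mathrm{val}=-\eta/4$.

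In the matrix game, take the row for nodes $(1,2)$ and any column. The column lets the bad camp use at most one of its two options. By Proposition 1(b), all its splits are weakly dominated by a single strategy, either $t_3=1$ or $t_4=1$. The good camp earns $\eta/4$ against that strategy by taking $t_1=1$ or $t_1=0$, respectively. Every entry of the row is therefore at least $\eta/4$. ∎

The existence of pure equilibria is left unresolved in [1]. It is hard to decide.

**Proposition 3.** *Deciding whether a tame network has a pure Nash equilibrium is NP-hard.*

*Proof.* Given a bipartite graph and an integer $h\ge2$, it is NP-complete to decide whether the graph contains $K_{h,h}$ [15, GT24]. Add $h$ isolated edges, which does not change the answer, and call the resulting edge set $E$.

The two sides of the graph are the good camp's options in the two phases. For each vertex $i$, the bad camp has an option $i'$ in the opposite phase. It also has an *idle* option, meaning one that does not appear in $H$. Let

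$$H=4\sum_{ij\in E}t_it_j-1+\sum_it_{i'}\Big(\frac1{2h}-t_i\Big).$$

The idle option guarantees $H\le4X(1-X)-1\le0$, where $X$ is the good camp's first-phase total. The good camp guarantees $0$ by splitting evenly over a uniformly random added edge. So the value is $0$, and a pure equilibrium exists exactly when the good camp has a pure optimal strategy.

To earn $0$ against the idle option, a pure strategy must have $X=1/2$ and be supported on a complete bipartite subgraph. To earn at least $0$ against each $i'$ as well, it must have $t_i\le1/(2h)$. Its support then contains $K_{h,h}$. Conversely, uniform investment on a $K_{h,h}$ is optimal. Proposition 1 completes the reduction. ∎

## 5. The Case of Mixed Strategies

We now make the camps carry out exact arithmetic. The constants involved are specified as follows.

A **regular system** consists of rational affine forms $u_1,\dots,u_N$ on $\mathbb R^N$, with linear part $A$, and a vector $\gamma\in[\frac14,\frac34]^N$. Writing $v^*_k=\gamma_k^2$, we require that

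$$u_k(v^*)=\gamma_k\ \text{ for all }k,\qquad J=I-2\,\mathrm{diag}(\gamma)A\ \text{ is invertible}.$$

A family of systems is **effective** if $\log\|J^{-1}\|_\infty$ is bounded by a polynomial in the length of the forms, and $\gamma$ can be approximated in time polynomial in that length and the number of bits required.

Systems with strictly lower triangular $A$ are effective. Indeed, $\|J^{-1}\|_\infty\le(1+2\|A\|_\infty)^N$, and when the $\gamma_k$ are evaluated in order, each step amplifies small rounding errors by a factor of at most $1+2\|A\|_\infty$.

### 5.1 Pairs and Registers

A **pair** consists of two options of one camp, one in each phase, with investments $(t,t')$. A **register** consists of $N$ second-phase and $N$ first-phase options of one camp. We write its investments as $\kappa v$ and $\kappa\tilde v$, for a constant $\kappa>0$ fixed below, and call $\rho=(v,\tilde v)$ its *reading*. The intended reading is $\rho^*=(v^*,v^*)$.

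For $h\in\{1,2\}$, a pair of *type* $(k,h)$ earns its owner

$$\Pi_{k,h}(t,t';\rho)=h^2tt'-t\big(h^2-2h\,u_k(v)+v_k\big)-t'\tilde v_k,$$

where $\rho$ is the opponent's reading. All these monomials are allowed in (2). Write $t=m\tau$ and $t'=m(1-\tau)$ with $m,\tau\in[0,1]$. Expanding gives

$$\Pi_{k,h}(t,t';\rho^*)=-m(h\tau-\gamma_k)^2-h^2m(1-m)\tau(1-\tau).\tag{3}$$

An *even pair* earns

$$\Pi_0(t,t')=tt'-\tfrac14(t+t')=-m(\tau-\tfrac12)^2-m(1-m)\tau(1-\tau).\tag{4}$$

Both expressions are nonpositive. The first can vanish only if $t=(\gamma_k/h)(t+t')$, and the second only if $t=t'$. So a camp that avoids losses on a pair performs an exact multiplication by a constant.

By (3), the affine function $\rho\mapsto\Pi_{k,h}(\gamma_k/h,1-\gamma_k/h;\rho)$ vanishes at $\rho^*$. Define $f_{k,h}\in\mathbb R^{2N}$ by

$$\Pi_{k,h}(\gamma_k/h,\,1-\gamma_k/h;\,\rho)=\langle f_{k,h},\rho-\rho^*\rangle.\tag{5}$$

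These vectors may be irrational, or too long to write down. However, a positive combination of them is a short rational vector.

**Proposition 4.** *For every regular system there are reals $\lambda_{k,h}\in[\frac12,\frac32]$ such that $\ell=\sum_{k,h}\lambda_{k,h}f_{k,h}$ is rational. For an effective family, such an $\ell$ can be computed in polynomial time.*

*Proof.* Write $\rho-\rho^*=(\zeta,\tilde\zeta)$, and let $\varphi_{k,h}$ be the quantity in (5). Then

$$\varphi_{k,h}=-\frac{\gamma_k}h\big(\zeta_k-2h(A\zeta)_k\big)-\Big(1-\frac{\gamma_k}h\Big)\tilde\zeta_k=-(J\zeta)_k-\Big(1-\frac{\gamma_k}h\Big)(\tilde\zeta_k-\zeta_k).$$

In particular, $\varphi_{k,1}-\varphi_{k,2}=\gamma_k(\tilde\zeta_k-\zeta_k)/2$. If all $|\varphi_{k,h}|\le1$, it follows that $\|\tilde\zeta-\zeta\|_\infty\le16$ and $\|J\zeta\|_\infty\le17$. Hence

$$\|\rho-\rho^*\|_\infty\le\Lambda:=17\|J^{-1}\|_\infty+16.$$

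So the square matrix $F$ with columns $f_{k,h}$ is invertible, with $\|(F^T)^{-1}\|_\infty\le\Lambda$ and thus $\|F^{-1}\|_\infty\le2N\Lambda$. Take any rational $\ell$ with $\|\ell-F\mathbf 1\|_\infty\le1/(4N\Lambda)$, and put $\lambda=F^{-1}\ell$. For an effective family, polynomially many bits of $\gamma$ suffice to find $\ell$. ∎

### 5.2 Encoding a Linear System

Given a regular system and rational affine forms $\Phi_1,\dots,\Phi_R$, consider the polytope

$$P=\Big\{q\in[0,1]^d:\ \Phi_l\big(q,(\gamma_kq_i)_{k\le N,\,i\le d}\big)\ge0\ \text{ for }l=1,\dots,R\Big\}.$$

The following is our main construction.

**Proposition 5.** *For every such $P$ and every rational $\varepsilon\in(0,\frac12)$, there is a tame network with $O(Nd+R)$ nodes such that:*

*(a) If $P=\emptyset$, then $\mathrm{val}<0$.*

*(b) If $P\ne\emptyset$, then $\mathrm{val}=0$, and the set of equilibrium splits is exactly $\{\varepsilon+(1-2\varepsilon)q_1:q\in P\}$.*

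*For an effective family of systems, the network can be computed in polynomial time.*

*Proof.* By Proposition 1 it suffices to build an option game. Put $\kappa=\varepsilon/(11Nd)$ and $\mu=2\kappa d$, and take $\ell$ and $\lambda$ from Proposition 4.

*The options.* Each camp has a register, and a *check pair* of each type $(k,h)$. The good camp also has:

- for each $k\le N$ and $i\le d$, a *product pair* $(a_{ki},a'_{ki})$ of type $(k,1)$ and an even pair $(e_{ki},e'_{ki})$;
- for each $i\le d$, a first-phase *variable option*, whose investment we write as $\kappa q_i$;
- an idle option in each phase.

Let $X$ be the good camp's first-phase total. Consider the conditions

$$
\begin{array}{ll}
\text{(T1)}\ \ a'_{ki}=e'_{ki}, &\text{(T2)}\ \ a_{ki}+e_{ki}=\kappa q_i,\\[2pt]
\text{(T3)}\ \ q_i\le1\ \text{ and }\ \Phi_l(q,a/\kappa)\ge0,\quad &\text{(T4)}\ \ X=\varepsilon+(1-2\varepsilon)q_1.
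\end{array}
$$

Write them as inequalities $T\ge0$, using two for each equation. Each *test* $T$ is an affine function of the good camp's investments in a single phase. For each test, the bad camp gets an option in the other phase, with investment $t_T$. It also gets an idle option.

*The payoff.* With $\rho_g$ and $\rho_b$ the readings of the good and bad camps, let

$$
\begin{aligned}
H={}&\Big[\sum_{\substack{\text{good check and}\\ \text{product pairs}}}\Pi(\,\cdot\,;\rho_b)-\mu\langle\ell,\rho_b\rangle\Big]-\Big[\sum_{\text{bad check pairs}}\Pi(\,\cdot\,;\rho_g)-\mu\langle\ell,\rho_g\rangle\Big]\\
&+\sum_{\text{even pairs}}\Pi_0+\sum_Tt_T\,T.
\end{aligned}\tag{6}
$$

This is a rational polynomial of the form (2). Neither $\gamma$ nor $\lambda$ occurs in it.

*A strategy for the bad camp.* Consider the following lottery, each outcome of which spends the whole budget on one option or one pair. Each register option is chosen with probability $\kappa$ times its coordinate in $\rho^*$. Check pair $(k,h)$ is chosen with probability $\mu\lambda_{k,h}$ and played with $t=\gamma_k/h$. These probabilities total at most $2N\kappa+3N\mu<\varepsilon$. The idle option takes the remaining probability $\pi>0$.

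The first bracket of (6) is affine in $\rho_b$, whose mean is $\rho^*$. By (5), the second bracket has mean

$$\mu\langle\ell,\rho_g-\rho^*\rangle-\mu\langle\ell,\rho_g\rangle=-\mu\langle\ell,\rho^*\rangle.$$

The two constants cancel. So against this lottery, any pure strategy of the good camp earns

$$\sum_{\substack{\text{good check and}\\ \text{product pairs}}}\Pi(\,\cdot\,;\rho^*)+\sum_{\text{even pairs}}\Pi_0\ \le\ 0.\tag{7}$$

Hence $\mathrm{val}\le0$.

*A strategy for the good camp.* For any $q\in[0,1]^d$, define a lottery as follows.

| Whole budget on | First-phase share of the pair | Probability |
|---|---|---|
| a register option | | $\kappa$ times its coordinate in $\rho^*$ |
| check pair $(k,1)$ | $\gamma_k$ | $\mu\lambda_{k,1}-\kappa\sum_iq_i$ |
| check pair $(k,2)$ | $\gamma_k/2$ | $\mu\lambda_{k,2}$ |
| product pair $(k,i)$ | $\gamma_k$ | $\kappa q_i$ |
| even pair $(k,i)$ | $1/2$ | $2\kappa(1-\gamma_k)q_i$ |
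| variable option $i$ | | $\kappa q_i$ |

The probabilities are nonnegative because $\mu\lambda_{k,1}\ge\kappa d$. They total at most $\kappa(2N+6Nd+2Nd+d)\le\varepsilon$. Since $\varepsilon+(1-2\varepsilon)q_1$ lies in $[\varepsilon,1-\varepsilon]$, we can divide the remaining probability between the two idle options so that (T4) holds in expectation.

The mean investments satisfy $a_{ki}=\kappa\gamma_kq_i$ and $a'_{ki}=e_{ki}=e'_{ki}=\kappa(1-\gamma_k)q_i$. So (T1) and (T2) hold in expectation, and so does (T3) if $q\in P$.

Pairs of type $(k,h)$ have total probability $\mu\lambda_{k,h}$. By (5), the first bracket of (6) therefore has mean $-\mu\langle\ell,\rho^*\rangle$. Also, $\rho_g$ has mean $\rho^*$, and the even pairs earn $0$. Against any pure strategy of the bad camp, the lottery thus earns

$$-\sum_{\text{bad check pairs}}\Pi(\,\cdot\,;\rho^*)+\sum_Tt_T\,\mathbb E[T]\ \ge\ \sum_Tt_T\,\mathbb E[T].\tag{8}$$

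If $q\in P$, this is nonnegative. Then $\mathrm{val}=0$, and the lottery is optimal with split $\varepsilon+(1-2\varepsilon)q_1$.

*Every optimal strategy gives a point of $P$.* Suppose $\mathrm{val}=0$, and take any optimal strategy of the good camp. Denote its mean investments by bars. The expectation of (7) must be $0$, so each of its terms vanishes almost surely. By (3) and (4),

$$\bar a_{ki}=\gamma_k(\bar a_{ki}+\bar a'_{ki}),\qquad \bar e_{ki}=\bar e'_{ki}.$$

In the bad camp's lottery, replace the idle option by the option of a test $T$. The payoff becomes $\pi\,\mathbb E[T]$, which must be nonnegative. So the means satisfy (T1)–(T4). Now (T1) and (T2) give

$$\bar a_{ki}+\bar a'_{ki}=\bar a_{ki}+\bar e_{ki}=\kappa\bar q_i,$$

and hence $\bar a_{ki}/\kappa=\gamma_k\bar q_i$. By (T3), $\bar q\in P$. By (T4), the split is $\varepsilon+(1-2\varepsilon)\bar q_1$. This proves (a) and the remaining inclusion in (b). ∎

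## 6. Lower Bounds and Examples

We build regular systems from one gate. Call a number *available* if it is expressed as a rational affine form in the coordinates of $v^*$ introduced so far. Suppose $f$ and $g$ are available and $|f|,|g|\le1/8$. Append the two forms $\frac12+f+g$ and $\frac12+f-g$. Their values lie in $[\frac14,\frac34]$, and their squares $v_+$ and $v_-$ are new coordinates of $v^*$. Then

$$fg=\tfrac14(v_+-v_-)-\tfrac12g\tag{9}$$

is available. Starting from rational constants, these gates produce a strictly lower triangular system, which is regular and effective.

### 6.1 The Winner and the Budget Split

**Circuit-LP** asks whether $Mq\ge g$ has a solution $q\in[0,1]^d$, where the integer entries of $M$ and $g$ are given by circuits over $1,+,-,\times$. It contains PosSLP, since an integer $n$ is positive exactly when $0\cdot q\ge1-n$ is feasible.

**Proposition 6.** *Circuit-LP, and hence PosSLP, has a polynomial time many-one reduction to each of the following problems on tame networks.*

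*(a) Decide whether $\mathrm{val}\ge0$.*

*(b) Given that $\mathrm{val}=0$, and that either every equilibrium has split $0.99$ or every equilibrium has split $0.01$, decide which is the case.*

*In particular, it is PosSLP-hard to approximate an equilibrium split within any additive error below $0.49$.*

*Proof.* (a) We represent each integer in the circuits as a ratio $n/m$ of available numbers, with $|n|\le1/8$ and $0<m\le1/8$. The constant 1 is $(1/8)/(1/8)$. The rules

$$\frac nm\cdot\frac{n'}{m'}=\frac{nn'}{mm'},\qquad \frac nm\pm\frac{n'}{m'}=\frac{nm'\pm n'm}{mm'}$$

preserve these bounds and use at most three gates each.

Let $\delta>0$ be the product of the denominators of all entries of $M$ and $g$. For an entry $C$, the number $\delta C$ is its numerator times the other denominators. It has absolute value at most $1/8$, and further gates make it available. Append a form with value $\gamma_k=\frac12+\delta C$. Then

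$$\delta Cq_i=\gamma_kq_i-\tfrac12q_i.$$

With one extra variable fixed to 1 for the right-hand sides, the system $\delta Mq\ge\delta g$ defines a polytope $P$ as in Section 5.2. Apply Proposition 5.

(b) Include the bounds $0\le q\le1$ among the rows of $Mq\ge g$. By Farkas' lemma, this system is infeasible exactly when some $\nu\ge0$ satisfies $M^T\nu=0$ and $g^T\nu=1$.

Circuits with $s$ operations compute integers of absolute value at most $2^{2^s}$. By Cramer's rule, a basic solution $\nu$ has entries at most $(d+1)!\,2^{(d+1)2^s}$. Polynomially many squarings give a circuit for an integer $D$ above this bound.

Consider the following Circuit-LP instance, with $q_0$ as its first variable and all variables in $[0,1]$:

$$Mq\ge q_0g,\qquad M^T\nu=0,\qquad D\,g^T\nu=1-q_0.$$

Suppose the original system has a solution $q^*$. Then $(q_0,q,\nu)=(1,q^*,0)$ is feasible. Moreover, every feasible point has $g^T\nu\le q^{*T}M^T\nu=0$, and so $q_0=1$.

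Suppose it has no solution. Then a basic Farkas vector $\nu^*$ gives the feasible point $(0,0,\nu^*/D)$. Every feasible point has $q_0=0$, since otherwise $q/q_0$ would solve the original system.

Encode this instance as in (a), and apply Proposition 5 with $\varepsilon=0.01$. ∎

**Remark 1.** The moment method of [4] limits how far (a) can be strengthened, because it reduces the problem to second-order cone feasibility.

By [1, Proposition 2], some best response either invests nothing or splits the whole budget over a pair of nodes, with first-phase share $\tau\in[0,1]$. Restricting both camps to such strategies therefore preserves the value. On each pair, the good camp's mixture matters only through its mass $m_0$ and its moments $m_1,m_2$ in $\tau$. These range over $0\le m_2\le m_1\le m_0$ and $m_1^2\le m_0m_2$.

On each pair of the bad camp, the payoff is $C_0(1-\tau)^2+C_1\tau(1-\tau)+C_2\tau^2$, with coefficients affine in these moments. It is nonnegative on $[0,1]$ exactly when $C_0,C_2\ge0$ and $C_1+2\sqrt{C_0C_2}\ge0$. All these conditions are second-order cone representable.

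### 6.2 The Form of Equilibrium Splits

The next examples need no complexity assumption.

**Proposition 7.**

*(a) For every real algebraic $\alpha\in(0,1)$, there is a tame network in which every equilibrium has split $\alpha$.*

*(b) For every $N\ge1$, there is a tame network with $O(N)$ nodes whose unique equilibrium split has degree $2^N$ over $\mathbb Q$.*

*(c) For every $N\ge1$, there is a tame network with $O(N)$ nodes in which every equilibrium has split $0.99$, while some profile with split $0.01$ lets neither camp gain more than $8^{-2^N}$ by deviating.*

*The networks in (b) and (c) have description length polynomial in $N$.*

*Proof.* (a) Write $\alpha=\alpha_0+\beta$ with $\alpha_0$ rational and $|\beta|\le1/8$. Let $\chi$ be the minimal polynomial of $\beta$, so that $\chi'(\beta)\ne0$.

Reserve coordinates 1 and 2, and put $B(v)=(v_1-v_2)/2$. Use gates (9), with indices $k\ge3$, to compute the powers of $B$. This gives an affine form $E$ such that $E(v)=\chi(B(v))$ whenever $v_k=u_k(v)^2$ for all $k\ge3$. Close the system with

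$$u_1=\tfrac12+B+E,\qquad u_2=\tfrac12-B-E.$$

It has a solution in the required range with $\gamma_1=\frac12+\beta$ and $\gamma_2=\frac12-\beta$, at which $B=\beta$ and $E=0$.

To check regularity, suppose $J\zeta=0$. Let $\dot B$ and $\dot E$ be the linear parts of $B$ and $E$ evaluated at $\zeta$. Rows $k\ge3$ are the linearized gate equations, so $\dot E=\chi'(\beta)\dot B$. Rows 1 and 2 give

$$\dot B=\tfrac12(\zeta_1-\zeta_2)=(\gamma_1+\gamma_2)(\dot B+\dot E)=\dot B+\dot E.$$

Thus $\dot E=0$, then $\dot B=0$, and then $\zeta_1=\zeta_2=0$. The remaining rows are triangular, so $\zeta=0$.

Take a positive rational $\varepsilon<\min(\alpha,1-\alpha)$, and apply Proposition 5 to the constraints

$$q_2=1,\qquad \varepsilon+(1-2\varepsilon)q_1=\alpha_0-\tfrac12+\gamma_1q_2.$$

(b) Let $n_1,\dots,n_N$ be the first $N$ primes above 10, and put $m_k=\lceil\sqrt{n_k}\rceil$. The forms $u_k(v)=n_k/m_k^2-\frac14-v_k$ have the solution

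$$\gamma_k=\frac{\sqrt{n_k}}{m_k}-\frac12\in\Big[\frac14,\frac12\Big].$$

Here $J=\mathrm{diag}(1+2\gamma_k)$, so these systems are regular and effective. Apply Proposition 5 to $q_2=1$ and $q_1=\frac1N\sum_k\gamma_kq_2$. The $2^N$ choices of signs for the square roots give distinct conjugates of $q_1$, so the split has degree $2^N$.

(c) Squaring $1/8$ repeatedly makes $\delta=8^{-2^N}$ available with $N$ gates. As in Proposition 6, encode $q_2=1$ and $\delta q_1-\delta q_2\ge0$, with $\varepsilon=0.01$. The only solution has $q_1=1$, so every equilibrium has split $0.99$.

Now let the good camp play the lottery of Proposition 5 for $q=(0,1)$, which has split $0.01$. One test has mean $-\delta$, and all others have nonnegative mean. By (8) and Proposition 1, this lottery guarantees at least $-\eta\delta\ge-\delta$. The bad camp's lottery guarantees at most $0$. So neither camp can gain more than $\delta$ by deviating from this profile. ∎

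**Remark 2.** By (a), the equilibrium split need not be rational, or even expressible by radicals. By (c), a profile whose incentive to deviate is doubly exponentially small can still put 98% of the budget in the wrong phase, in expectation. This is not an effect of scaling, since $\eta$ is only singly exponentially small.

## 7. Conclusion

Best responses in the two-phase investment game are simple, but exact equilibria are not, even on tame directed networks. The matrix game on node pairs can misidentify the winner, and existence of a pure equilibrium is NP-hard. Deciding whether the value is nonnegative lies between Circuit-LP and second-order cone feasibility. Even a coarse estimate of the equilibrium split is Circuit-LP-hard.

These bounds concern exact equilibria and strategies close to them. They do not rule out efficiently finding a profile with a small incentive to deviate, although such a profile need not resemble any equilibrium.

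### Future Work

It is open whether deciding the winner is as hard as general second-order cone feasibility. Our networks also use directed edges, and initial biases of both signs to keep the camps on separate nodes. Whether the lower bounds persist on undirected or initially neutral networks remains to be determined.
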